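# A Short Proof of the Critical Point Bound for Equalized Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongen and Stein compared two ways of turning the inequality constraints of a nonlinear program into equations. Quadratic slack variables multiply each critical point exponentially. Logarithmic smoothing with a single slack variable leaves at most $2|S|$ critical points, where $S$ is the set of Karush–Kuhn–Tucker points of the objective function and of its negative. We give a short, self-contained proof of this bound under the original assumptions: $C^2$ data, a compact feasible set, the linear independence constraint qualification, non-degeneracy of the points of $S$, and a sufficiently small smoothing parameter. Dividing by a geometric mean reduces the problem to the inverse function theorem for a map with block triangular Jacobian. The argument also gives the exact number of critical points, and the same coordinates yield their indices and the result on quadratic slack variables.

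**Key words:** critical point, inverse function theorem, logarithmic smoothing, Morse index, quadratic slack

## 1. Introduction

Consider the nonlinear program

$$P:\quad \text{minimize } f(x) \text{ over } M=\{x\in\mathbb R^n \mid h_i(x)=0,\ i\in I,\ \ g_j(x)\ge 0,\ j\in J\},$$

with $C^2$-functions $f,h_i,g_j:\mathbb R^n\to\mathbb R$, $|I|<n$, and $J$ finite. The inequalities can be removed exactly, with one quadratic slack variable for each of them. They can also be removed approximately, by merging them into $\sum_j\ln g_j\ge\ln\varepsilon$ and adding a single slack variable.

Jongen and Stein [8] counted the resulting critical points under the linear independence constraint qualification. For the first method the count is exponential, by a direct computation. The substantial result is their Theorem 4.4 on the second method. Let $S$ be the set of Karush–Kuhn–Tucker points of $f$ and of $-f$. If $M$ is compact and the points of $S$ are non-degenerate, then for small $\varepsilon>0$ there are at most $2|S|$ critical points.

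In [8] this bound is deduced from a correspondence theorem quoted from [4, 7], which carries the difficulty. A local correspondence for strongly stable stationary points was later given in [6]. For polynomial data, existence and limits of critical points on $\{\prod_j g_j=\varepsilon\}$ are treated in [1, Theorems 6 and 7].

The classical route to such statements is the central path of Fiacco and McCormick [3]. To obtain the bound that way, one needs three steps:

1. control the multipliers along sequences of critical points as $\varepsilon\to0$;
2. show that the Jacobian of the primal-dual system is non-singular, which produces a path parametrized by the barrier parameter;
3. show that this path meets each small level of $\prod_j g_j$ only once.

Our proof rests on two observations. First, the inactive constraints can be absorbed into an active one, so that $\prod_j g_j$ is exactly a product $y_1\cdots y_k$ of coordinates. Step 1 then becomes a comparison of signs. Second, the critical point equations require the numbers $y_j\,\partial f/\partial y_j$ to be equal. After division by the geometric mean of the $\partial f/\partial y_j$, their common value must be $\varepsilon^{1/k}$. Steps 2 and 3 then become the inversion of one map, which does not depend on $\varepsilon$ and has a block triangular Jacobian at the origin. No lemma of [8] is used, and the only tools are the inverse function theorem and a finite subcover.

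The article is divided as follows. Section 2 fixes the terminology and the coordinates. Section 3 treats quadratic slack variables and is not needed afterwards. In Section 4, Lemma 4.2 and Theorem 4.3 prove the bound, and Theorems 4.4 and 4.5 add the indices and the polytope example of [8].

## 2. Basic notions and coordinates

We use the terminology of [5, 8]. Let $J_0(\bar x)=\{j\in J\mid g_j(\bar x)=0\}$. The *linear independence constraint qualification (LICQ)* at $\bar x\in M$ requires the gradients $Dh_i(\bar x)$, $i\in I$, and $Dg_j(\bar x)$, $j\in J_0(\bar x)$, to be linearly independent. Their common kernel is denoted by $T_{\bar x}M$. A point satisfying LICQ is *critical* for $f|_M$ if $DL(\bar x)=0$ for a Lagrange function

$$L=f-\sum_{i\in I}\lambda_ih_i-\sum_{j\in J_0(\bar x)}\mu_jg_j .$$

It is a *KKT-point* if moreover all $\mu_j\ge0$. It is *non-degenerate* if all $\mu_j\neq0$ and $D^2L(\bar x)|_{T_{\bar x}M}$ is non-singular. In that case LI counts the negative $\mu_j$, and QI counts the negative eigenvalues of the restricted Hessian. Without inequality constraints these are the usual notions for a function on a manifold, and QI is the Morse index. They can then be computed in any $C^2$-coordinates.

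ASSUMPTION 2.1. *LICQ holds throughout $M$.*

This assumption remains in force up to and including Theorem 4.4. Put $d=n-|I|$, fix $\bar x\in M$, and number the constraints so that $J_0(\bar x)=\{1,\dots,k\}$. Let

$$y_j=c_j\,g_j,\qquad j=1,\dots,k,$$

where the $c_j$ are $C^2$-functions, positive near $\bar x$, to be chosen later. Then $Dy_j(\bar x)=c_j(\bar x)Dg_j(\bar x)$. By LICQ we can add affine functions $w=(w_1,\dots,w_{d-k})$ vanishing at $\bar x$ so that $(h,y,w)$ are $C^2$-coordinates near $\bar x$.

Thus $(y,w)$ are coordinates on $\{h=0\}$, ranging over an open neighborhood $V$ of $0\in\mathbb R^d$. We take $V$ so small that the $c_j$ and the inactive constraints are positive on it. Then $M$ is given by $y\ge0$. Write $F(y,w)$ for $f$ in these coordinates, $F_j$ for $\partial F/\partial y_j$, and $F_w$, $F_{ww}$ for the gradient and Hessian in $w$. If $k=d$, conditions involving $w$ are void.

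LEMMA 2.2. *The point $\bar x$ is critical for $f|_M$ if and only if $F_w(0)=0$. In that case $\mu_j=c_j(\bar x)F_j(0)$, and $F_{ww}(0)$ represents $D^2L(\bar x)|_{T_{\bar x}M}$.*

*Proof.* Expand $Df(\bar x)$ in the basis formed by the gradients of $h,y,w$. The coefficients of $Dy_j$ and $Dw$ are $F_j(0)$ and $F_w(0)$, which gives the first two claims. The manifold $\{h=0,\ y=0\}$ has tangent space $T_{\bar x}M$, and on it $L=F(0,w)$. Since $DL(\bar x)=0$, differentiating this identity twice gives the last claim. $\square$

## 3. The exact lifting

The feasible set with quadratic slack variables is

$$\tilde M=\{(x,z)\in\mathbb R^n\times\mathbb R^{J}\mid h_i(x)=0,\ i\in I,\ \ g_j(x)=\tfrac12z_j^2,\ j\in J\}.$$

The factor $\frac12$ only rescales $z$. The next statement comprises Theorems 3.7 and 3.8 of [8].

THEOREM 3.1. *A point $(\bar x,\bar z)\in\tilde M$ is critical for $f|_{\tilde M}$ if and only if $\bar x$ is critical for $f|_M$. Hence exactly $2^{|J\setminus J_0(\bar x)|}$ critical points lie over each critical point $\bar x$. If $\bar x$ is non-degenerate, they are non-degenerate with Morse index $\mathrm{LI}+\mathrm{QI}$.*

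*Proof.* Take all $c_j=1$. Near $(\bar x,\bar z)$, the equations for $\tilde M$ determine each $z_j$ with $j\notin J_0(\bar x)$ as a $C^2$-function of $x$, and the remaining ones read $h=0$, $y_j=\frac12z_j^2$. So LICQ holds, and $(z_1,\dots,z_k,w)$ are coordinates on $\tilde M$ in which $f$ equals $F(\frac12z_1^2,\dots,\frac12z_k^2,w)$. At the origin this function has gradient $(0,F_w(0))$ and Hessian $\operatorname{diag}(F_j(0))\oplus F_{ww}(0)$. Now apply Lemma 2.2, noting that each inactive constraint allows two values of $\bar z_j$. $\square$

REMARK 3.2. Let $M$ be a plane convex $p$-gon given by $p$ affine inequalities. Over an open face with $k$ active constraints lie $2^{p-k}$ copies of that face, and these copies form a cell decomposition of $\tilde M$. Hence

$$\chi(\tilde M)=2^p-p\,2^{p-1}+p\,2^{p-2}=(4-p)\,2^{p-2},$$

as in [8, Theorem 3.10]. This is the usual cell count for spaces glued from reflected copies of a polytope (cf. [2]).

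## 4. The logarithmic lifting

Let $S$ be the set of points that are KKT-points for $f|_M$ or for $(-f)|_M$.

ASSUMPTION 4.1. *$M$ is compact, and every point of $S$ is non-degenerate.*

We impose this up to and including Theorem 4.4. Let $M^>$ be the set of points of $M$ without active inequalities. Put $G=\sum_{j\in J}\ln g_j$ and

$$\tilde M^\varepsilon=\{(x,z)\in M^>\times\mathbb R\mid G(x)=\ln\varepsilon+\tfrac12z^2\}.$$

For $x\in M$ define

$$\nu(x)=\begin{cases}0,& x\notin S,\\ 1,& x\in S\setminus M^>,\\ 2,& x\in S\cap M^>.\end{cases}$$

LEMMA 4.2. *Each $\bar x\in M$ has an open neighborhood $U$ in $M$ such that, for all sufficiently small $\varepsilon>0$, exactly $\nu(\bar x)$ critical points $(x,z)$ of $f|_{\tilde M^\varepsilon}$ have $x\in U$. Their $x$-components tend to $\bar x$ as $\varepsilon\to0$.*

*Proof.* We use the coordinates of Section 2 and let $U$ be the part of $M$ that corresponds to $V$. Whenever $V$ is shrunk, this is done independently of $\varepsilon$.

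*Case 1: $k=0$.* Shrink $V$ so that $G$ is bounded on $U$. For small $\varepsilon$, the part of $\tilde M^\varepsilon$ over $U$ consists of the two disjoint graphs $z=\pm\sqrt{2(G-\ln\varepsilon)}$. LICQ holds there since $z\neq0$, and the critical points are the points over the zeros of $F_w$. If $\bar x\notin S$, then $F_w(0)\ne0$. If $\bar x\in S$, then $0$ is an isolated zero of $F_w$, because $F_{ww}(0)$ is non-singular. In both situations, shrinking $V$ gives the claim.

From now on let $k\ge1$, and choose

$$c_1=\prod_{j\notin J_0(\bar x)}g_j,\qquad c_2=\dots=c_k=1 .$$

Then $\prod_{j\in J}g_j=y_1\cdots y_k$. So over $U$ the set $\tilde M^\varepsilon$ is described by

$$y>0,\qquad \ln y_1+\dots+\ln y_k-\tfrac12z^2=\ln\varepsilon. \tag{1}$$

This equation has non-vanishing gradient, so LICQ holds. A solution of (1) is critical if and only if there is a multiplier $t$ with

$$y_1F_1=\dots=y_kF_k=t,\qquad F_w=0,\qquad tz=0. \tag{2}$$

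*Case 2: $k\ge1$ and $\bar x\notin S$.* By Lemma 2.2, either $F_w(0)\neq0$, or $F_i(0)>0>F_j(0)$ for some $i,j$. Shrink $V$ so that the same holds throughout $V$. Then (2) has no solution with $y>0$.

*Case 3: $k\ge1$ and $\bar x\in S$.* Replacing $f$ by $-f$ changes neither $S$ nor the critical points, so we may assume that $\bar x$ is a KKT-point for $f|_M$. By Lemma 2.2, $F_w(0)=0$, the matrix $F_{ww}(0)$ is non-singular, and, after shrinking $V$, all $F_j$ are positive on $V$. Define $C^1$-maps on $V$ by

$$m=(F_1\cdots F_k)^{1/k},\qquad \Psi=\Big(\frac{y_1F_1}{m},\dots,\frac{y_kF_k}{m},\,F_w\Big).$$

*The first $k$ components of $\Psi$ have product $y_1\cdots y_k$.* It follows that $(y,w,z)$ is a critical point if and only if

$$z=0\quad\text{and}\quad\Psi(y,w)=(\varepsilon^{1/k},\dots,\varepsilon^{1/k},0). \tag{3}$$

Indeed, (1) and (2) give $t>0$, hence $z=0$ and $y_1\cdots y_k=\varepsilon$. The first $k$ components of $\Psi$ are then equal and positive, with product $\varepsilon$, which yields (3). Conversely, (3) gives $y>0$ and $y_1\cdots y_k=\varepsilon$, so that (1) holds, and (2) holds with $t=m\,\varepsilon^{1/k}$.

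Finally, $\Psi(0)=0$, and

$$D\Psi(0)=\begin{pmatrix}\operatorname{diag}\big(F_j(0)/m(0)\big)&0\\ *&F_{ww}(0)\end{pmatrix}$$

is non-singular. After shrinking $V$, the map $\Psi$ is therefore a diffeomorphism onto an open neighborhood of $0$. So for small $\varepsilon$, (3) has exactly one solution, and it tends to $0$ with $\varepsilon$. $\square$

The main result now follows by compactness. Its inequality is Theorem 4.4 of [8].

THEOREM 4.3. *Under Assumptions 2.1 and 4.1 the set $S$ is finite, and for all sufficiently small $\varepsilon>0$ the number of critical points of $f|_{\tilde M^\varepsilon}$ equals*

$$|S\setminus M^>|+2\,|S\cap M^>|\ \le\ 2|S| .$$

*Proof.* Cover $M$ by finitely many neighborhoods $U_1,\dots,U_N$ from Lemma 4.2, with distinct centers $x^1,\dots,x^N$. For small $\varepsilon$ there are exactly $\nu(x^r)$ critical points over $U_r$. Those for different $r$ are distinct, since their $x$-components have different limits. The total is thus $\sum_r\nu(x^r)$, which already proves the bound $2|S|$.

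For finiteness and the exact count, it remains to see that each $\bar x\in S$ is a center. Choose $r$ with $\bar x\in U_r$. Lemma 4.2 at $\bar x$ provides critical points whose $x$-components tend to $\bar x$. For small $\varepsilon$ they lie over $U_r$, so their $x$-components also tend to $x^r$. Hence $\bar x=x^r$. $\square$

Although the count does not require them, the indices can be read off from (2) as well. They obey the same rule as in Theorem 3.1.

THEOREM 4.4. *Under Assumptions 2.1 and 4.1, and for sufficiently small $\varepsilon>0$, the critical points of $f|_{\tilde M^\varepsilon}$ belonging to $\bar x\in S$ are non-degenerate. Their Morse index is $\mathrm{LI}+\mathrm{QI}$, where these are the indices of $\bar x$ for $f|_M$.*

*Proof.* In Case 1 the Hessian on either graph is $F_{ww}(0)$. In Case 3, suppose first that all $F_j>0$, so that $\mathrm{LI}=0$. The Hessian of the Lagrange function for (1) is the quadratic form

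$$(\eta,\omega,\zeta)\mapsto D^2F(y,w)[(\eta,\omega),(\eta,\omega)]+t\sum_j\frac{\eta_j^2}{y_j^2}+t\zeta^2,$$

and the tangent space is $\sum_j\eta_j/y_j=0$. Substitute $\eta_j=y_j\xi_j/\sqrt t$ and $\zeta=\sigma/\sqrt t$. The tangent space becomes the fixed space $\sum_j\xi_j=0$. Since $y_j/\sqrt t=\sqrt{y_j/F_j}\to0$ as $\varepsilon\to0$, the form converges to

$$\omega^\top F_{ww}(0)\,\omega+|\xi|^2+\sigma^2 .$$

On that space the limit is non-singular with index QI, so the same holds for small $\varepsilon$.

If all $F_j<0$, apply this to $-f$, whose quadratic index at $\bar x$ is $d-k-\mathrm{QI}$. As the tangent space has dimension $d$, the Morse index for $f$ is $k+\mathrm{QI}=\mathrm{LI}+\mathrm{QI}$. $\square$

The topological example in [8, Theorem 4.5 and Remark 4.7] needs neither critical points nor LICQ.

THEOREM 4.5. *Let $I=\emptyset$, let the $g_j$ be affine, and let $M$ be compact with $M^>\neq\emptyset$. If $0<\varepsilon<\max_M\prod_j g_j$, then $\tilde M^\varepsilon$ is homeomorphic to the $n$-sphere.*

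*Proof.* The function $\varphi(x,z)=\frac12z^2-G(x)+\ln\varepsilon$ is continuous and convex on the open convex set $M^>\times\mathbb R$, and it is negative somewhere. The set

$$K=\{\varphi\le0\}=\Big\{(x,z)\in M\times\mathbb R\ \Big|\ \prod_jg_j(x)\ge\varepsilon e^{z^2/2}\Big\}$$

is compact and convex, and $\{\varphi<0\}$ lies in its interior. No zero of $\varphi$ is interior to $K$, since a non-constant convex function has no interior maximum. So $\tilde M^\varepsilon=\{\varphi=0\}$ is the boundary of a convex body in $\mathbb R^{n+1}$, and radial projection from an interior point maps it homeomorphically onto a sphere. $\square$

## 5. Final remarks

Formula (3) also locates the critical points. The one belonging to a point of $S$ with $k\ge1$ active constraints is $\Psi^{-1}(\varepsilon^{1/k},\dots,\varepsilon^{1/k},0)$. It is therefore a $C^1$-function of $\varepsilon^{1/k}$ up to $\varepsilon=0$.

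Several ingredients are borrowed. Using the active constraints as coordinates, and with it Lemma 2.2, is standard [5]. Absorbing a non-vanishing factor into one coordinate is the familiar normal form for normal crossings. The equations $y_jF_j=t$ are the perturbed complementarity conditions of [3]. What this article offers is their combination with the normalization by $m$, which eliminates the multiplier $t$ and leads to (3).

The papers [4, 6, 7] are known to us only through abstracts and the account in [8]. The comparison in Section 1 therefore refers to the argument in [8] and to the central path argument outlined there in three steps, not to the texts of those papers.
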